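# Existence criteria for global solutions of compact optimization problems in locally convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A global solution of a locally convex cone-valued problem is a point that is minimal for all local preorders at once. We ask when such points exist for functions on compact spaces that are continuous in the lower topology. Given a full locally convex cone, they exist for all such functions, with values in any extension of the cone, if and only if the neighborhoods are totally ordered by absorption and contain no ascending sequence of a kind described by linear functionals. For the convex subsets of a metrizable or Baire locally convex space, the exact condition is that the neighborhoods be well-ordered. We then allow equivalent neighborhood systems. For the convex subsets of the strong dual of a non-normable metrizable locally convex space, ordered by inclusion, each such problem has a suitable system, while one system serves all of them if and only if $\mathfrak b=\mathfrak d$.

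**Keywords** Locally convex cones · Global solutions · Local preorders · Set optimization · Scalarization functions

**Mathematics Subject Classification** 46N10 · 49J27 · 46A03 · 90C29

## 1 Introduction

Locally convex cones, introduced by Keimel and Roth [6], carry the methods of locally convex spaces over to structures without subtraction, such as families of convex sets. Azizi Mayvan and Motallebi [1] attached original, local and global optimization problems to a function with values in such a cone. A solution of the global problem is a point that solves all the local problems simultaneously. Each local problem is solvable if the domain is compact and the function is continuous in the lower topology [1, Corollary 3.1]. Several well-posedness results [1, Theorems 2.2, 2.3 and 3.8] start from a global solution, but no existence theorem for these solutions is given. We ask when compactness guarantees one.

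For a single preorder with closed lower sections, existence is classical [12]; see also [4]. Sterna-Karwat [11] studied the convex cones in a topological vector space for which every compact set has an efficient point, and Quartieri [9] studied the corresponding question for an abstract relation. A sequence of finer and finer preorders can be treated by successive minimization, as in Krylov's selection argument [7]. The local preorders, however, need not be comparable, and a chain of them need not have a first member to start from. Also, the translation arguments of vector spaces are unavailable in a cone. To our knowledge, no existence criterion in terms of the neighborhood system has been given.

In Section 2, we characterize the neighborhood systems that guarantee global solutions of compact problems in every extension of a full cone, without countability or completeness assumptions (Theorem 2.2). We also obtain an exact criterion for the convex subsets of a metrizable or Baire locally convex space. In Section 3, we study whether existence can be restored by an equivalent system, chosen either once for all compact problems or separately for each.

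We follow the terminology of [1,6]. A *full locally convex cone* $(\mathcal P,\mathcal V)$ is a preordered cone $\mathcal P$ with a downward directed subset $\mathcal V$ of elements $v\ge 0$, closed under sums and positive multiples. All elements are required to be *bounded below*: for $a\in\mathcal P$ and $v\in\mathcal V$ there is $\rho>0$ with $0\le a+\rho v$. A *locally convex cone* is a subcone of a full one. If $\mathcal P$ is full, its dual $\mathcal P^*$ consists of the monotone linear maps into $\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$ that are finite at some $v\in\mathcal V$. The scalarization functions are
$$\varphi_{v,b}(a)=\inf\{t>0: a\le b+tv\},\qquad \xi_v=\varphi_{v,0}.$$
The *local preorder* $a\preceq_v b$ means $\varphi_{v,b}(a)=0$. We write $\approx_v$ and $\prec_v$ for its symmetric and strict parts, and $\preceq$ for the intersection of all local preorders.

A *compact problem* is a map $f:X\to\mathcal P$ on a non-empty compact Hausdorff space that is continuous in the lower topology. Thus $\{y:f(x)\le f(y)+w\}$ is a neighborhood of $x$ for all $x\in X$ and $w\in\mathcal V$. We abbreviate $f(y)\preceq_v f(x)$ to $y\preceq_v x$, and similarly for the other relations. The sets $S_v(x)=\{y\in X:y\preceq_v x\}$ are closed [1, Remark 3.2]. A point $\hat x$ is a *global solution* if there are no $y\in X$ and $v\in\mathcal V$ with $y\prec_v\hat x$. This is stronger than minimality for $\preceq$.

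An *extension* of a full cone $(\mathcal P,\mathcal V)$ is a full locally convex cone $(\mathcal Q,\mathcal V)$, with the same neighborhoods, that contains $\mathcal P$ as a subcone and induces its preorder. An example is the cone $Conv(\mathcal P)$ of non-empty convex subsets, where $A\le B$ means that every element of $A$ lies below some element of $B$. Finally, $\mathbb N_\infty$ denotes the one-point compactification of $\mathbb N=\{1,2,\dots\}$.

## 2 Global solutions and the order of neighborhoods

In this section we identify two obstructions to existence, one carried by two points and the other by a convergent sequence. We then show that excluding both is sufficient.

*Remark 2.1*

(i) If a preorder on a compact space has closed lower sections, then every point lies above a minimal point. This follows from Zorn's lemma and the finite intersection property (cf. [12]).

(ii) A decreasing sequence $R_1\supseteq R_2\supseteq\cdots$ of such preorders has a common minimal point. Indeed, take an $R_1$-minimal $x_1$, and then $R_{n+1}$-minimal points $x_{n+1}$ with $x_{n+1}R_{n+1}x_n$. The closed sets $\{y:yR_nx_n\}$ decrease, and any point of their intersection will do.

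(iii) Suppose that $b_n\to a$ in the lower topology and that, for some $v_n\in\mathcal V$,
$$b_n\prec_{v_n}a,\qquad b_n\approx_{v_{n+1}}a\qquad(n\in\mathbb N).\tag{1}$$
Then $b_1\prec_{v_1}a$ and $b_{n+1}\prec_{v_{n+1}}b_n$. Hence $f(n)=b_n$, $f(\infty)=a$ is a compact problem on $\mathbb N_\infty$ without a global solution.

**Definition 2.1** Let $(\mathcal P,\mathcal V)$ be full. We write $u\sqsubseteq v$, and call $v$ *coarser* than $u$, if $u\le\lambda v$ for some $\lambda>0$. The system $\mathcal V$ is *totally ordered* if any two members are comparable for $\sqsubseteq$. A sequence $(v_n)$ in $\mathcal V$ is *ascending* if $v_n\sqsubseteq v_{n+1}$ and $v_{n+1}\not\sqsubseteq v_n$ for all $n$. A totally ordered system without ascending sequences is *well-ordered*. An ascending sequence is *essential* if there are $\mu_n\in\mathcal P^*$ such that
$$\mu_n(v_n)<+\infty\ \text{ for all }n,\qquad \lim_n\mu_n(w)=+\infty\ \text{ for all }w\in\mathcal V.$$

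Note that if $u\sqsubseteq v$, then $a\preceq_u b$ implies $a\preceq_v b$ in every extension.

*Example 2.1* (i) Let $\mathcal P$ consist of the $\overline{\mathbb R}$-valued functions on $[0,1]$ that are bounded below, ordered pointwise. Let $v_t$ equal $1$ on $[0,t]$ and $+\infty$ elsewhere. For a non-empty $H\subseteq[0,1]$, put $\mathcal V=\{\varepsilon v_t:\varepsilon>0,\ t\in H\}$. A global solution is then Pareto optimal up to every time horizon in $H$. Ascending sequences correspond to sequences $t_1>t_2>\cdots$ in $H$, and $\mu_n(a)=na(0)$ shows that they are all essential. For such a sequence, (1) holds with $a=0$ and any non-zero continuous $b_n$ that vanishes off $(t_{n+1},t_n)$ and satisfies $-1/n\le b_n\le0$.

(ii) In the cone of $[0,+\infty]$-valued functions on $[0,1]$, let $v_t$ equal $0$ on $[0,t]$ and $+\infty$ elsewhere. The system $\{v_t:0\le t\le1\}$ is totally ordered and not well-ordered. It contains $0$, so none of its ascending sequences is essential.

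**Theorem 2.1** *Let $(\mathcal P,\mathcal V)$ be a full locally convex cone. Every two-point problem with values in $Conv(\mathcal P)$ has a global solution if and only if $\mathcal V$ is totally ordered. In that case every problem on a non-empty finite set has one.*

*Proof* If $\mathcal V$ is totally ordered, the local preorders induce a finite chain of preorders on any finite set, and Remark 2.1(ii) applies.

Now let $u,v\in\mathcal V$ be incomparable. We construct $A,B\in Conv(\mathcal P)$ with $A\prec_vB$ and $B\prec_uA$. Consider the conditions

($\alpha$) $v\le tv+\lambda u$ for some $0\le t<1$ and $\lambda>0$;

($\beta$) $u\le tu+\lambda v$ for some $0\le t<1$ and $\lambda>0$.

Iterating ($\alpha$) gives $v\le t^nv+\lambda'u$ for all $n$, where $\lambda'=\lambda/(1-t)$. Thus ($\alpha$) implies $v\preceq_v\lambda'u$, and likewise for ($\beta$).

If neither condition holds, put
$$A=\{tu+v:0\le t<1\},\qquad B=\{u+tv:0\le t<1\}.$$
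For $0<\rho\le1$ we have $u+tv\le((1-\rho)u+v)+\rho u$, so $B\preceq_uA$. The relation $A\preceq_uB$ would give $v\le tv+2u$ for some $t<1$, which is ($\alpha$). Hence $B\prec_uA$, and $A\prec_vB$ by symmetry.

If both conditions hold, put $A=\{tv:t\ge0\}$ and $B=\{tu:t\ge0\}$. Then $A\preceq_vB$ by ($\alpha$), whereas $B\preceq_vA$ would give $u\sqsubseteq v$. Hence $A\prec_vB$, and $B\prec_uA$ by symmetry.

In the remaining case we may suppose that ($\alpha$) holds and ($\beta$) fails. After rescaling $u$, we have $v\preceq_vu$. Put
$$A=\{tu+(1-t)v:0\le t<1\},\qquad B=\{u\}.$$
Then $A\preceq_vB$. The reverse relation would give $u\le tu+2v$ for some $t<1$, which is ($\beta$). Moreover $u\le((1-\rho)u+\rho v)+\rho u$ for $0<\rho\le1$, so $B\preceq_uA$. Here the reverse relation would give $v\le2u$. □

For $v\in\mathcal V$, let $\mathcal B_v$ be the subcone of all $a\in\mathcal P$ with $a\le\lambda v$ for some $\lambda>0$. It is a decreasing set. Since all elements are bounded below, $a+b\in\mathcal B_v$ implies $a,b\in\mathcal B_v$. Consequently, a real monotone linear functional on $\mathcal B_v$, extended by $+\infty$, belongs to $\mathcal P^*$.

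We use the following sandwich theorem [5, Section 1.2]. If $p$ is monotone and sublinear on a preordered cone, $q$ is superlinear, both take values in $\mathbb R\cup\{-\infty\}$ and $q\le p$, then some monotone linear $\mu$ satisfies $q\le\mu\le p$.

**Lemma 2.1** *Let $(\mathcal P,\mathcal V)$ be full, $v\in\mathcal V$ and $c>0$. Let $C\subseteq\mathcal V$ be convex, with $w\not\le cv$ for all $w\in C$. Then there is $\mu\in\mathcal P^*$ such that $\mu(v)\le1$ and $\mu\ge c$ on $C$.*

*Proof* On $\mathcal B_v$ define $q(a)=\sup\{tc:t\ge0,\ a\in tC\}$, where $0C=\{0\}$ and $\sup\emptyset=-\infty$. Since $\xi_v\ge c$ on $C$, we have $q\le\xi_v$. Convexity of $C$ makes $q$ superlinear, and $\xi_v$ is real-valued, monotone and sublinear on $\mathcal B_v$. Take a monotone linear $\mu$ between them. The inequalities $0\le a+\rho v$ show that $\mu$ is real-valued. Its extension by $+\infty$ has the required properties. □

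For a compact problem $f$ on $X$ and $w\in\mathcal V$, let $k(w)$ be the least size of a set $F\subseteq X$ such that every $y\in X$ satisfies $f(x)\le f(y)+w$ for some $x\in F$. Compactness makes $k(w)$ finite. The next lemma turns these covering numbers into linear functionals.

**Lemma 2.2** *Let $f$ be a compact problem with values in an extension of $(\mathcal P,\mathcal V)$, and let $v\in\mathcal V$. Suppose that there are infinitely many pairwise inequivalent $\preceq_v$-minimal points. Then for each $n\in\mathbb N$ there is $\mu\in\mathcal P^*$ with $\mu(v)<+\infty$ and $\mu(w)\ge n$ whenever $k(w)\le n$.*

*Proof* Choose inequivalent minimal points $y_0,\dots,y_n$. The sets $S_v(y_i)$ are pairwise disjoint. For each $z\in X$ choose $\varepsilon_z>0$ such that
$$f(z)\not\le f(y_i)+2\varepsilon_zv\quad\text{whenever }z\notin S_v(y_i).$$
By compactness there is a finite $H\subseteq X$ such that every $x\in X$ satisfies $f(z)\le f(x)+\varepsilon_zv$ for some $z\in H$. For each pair $(z,i)$ with $z\in H\setminus S_v(y_i)$, the set
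$$C_{z,i}=\{w\in\mathcal V:f(z)\le f(y_i)+\varepsilon_zv+w\}$$
is convex and has no element below $\varepsilon_zv$. Lemma 2.1 gives $\mu_{z,i}\in\mathcal P^*$ with $\mu_{z,i}(v)\le1$ and $\mu_{z,i}\ge\varepsilon_z$ on $C_{z,i}$. Let $\mu$ be the finite sum of the functionals $(n/\varepsilon_z)\mu_{z,i}$.

Suppose that $k(w)\le n$. By the pigeonhole principle there are $x\in X$ and $i\ne j$ with $f(x)\le f(y_i)+w$ and $f(x)\le f(y_j)+w$. Choose $z\in H$ with $f(z)\le f(x)+\varepsilon_zv$. By disjointness we may assume $z\notin S_v(y_i)$, and then $w\in C_{z,i}$. All the summands of $\mu$ are non-negative on $\mathcal V$, so $\mu(w)\ge n$. □

**Theorem 2.2** *For a full locally convex cone $(\mathcal P,\mathcal V)$ the following are equivalent:*

(a) *$\mathcal V$ is totally ordered and has no essential ascending sequence.*

(b) *Every compact problem with values in any extension of $(\mathcal P,\mathcal V)$ has a global solution.*

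(c) *Every compact problem on $\mathbb N_\infty$ with values in any extension of $(\mathcal P,\mathcal V)$ has a global solution.*

*Proof* Assume (a), and let $f$ be a compact problem on $X$. Call a non-empty closed set $Z\subseteq X$ *stable* if $x\in Z$ and $y\prec_vx$, for some $v\in\mathcal V$, imply $y\in Z$. Compactness and Zorn's lemma give a minimal stable set $Z$. Let $J$ be the set of $v\in\mathcal V$ for which the points of $Z$ are not all $\approx_v$-equivalent. If $J$ is empty, every point of $Z$ is a global solution. We suppose $J\ne\emptyset$ and derive a contradiction.

We first find $v\in J$ and $x\in Z$ such that
$$x\text{ is }\preceq_u\text{-minimal in }Z\text{ whenever }v\sqsubseteq u.\tag{2}$$
If $J$ has a coarsest element $v$, take any $\preceq_v$-minimal point of $Z$. Indeed, for $v\sqsubseteq u$, either $\preceq_u$ equals $\preceq_v$ or $u\notin J$.

Otherwise $J$ contains an ascending sequence $(v_n)$. If $Z$ had infinitely many inequivalent $\preceq_{v_n}$-minimal points for every $n$, then Lemma 2.2, applied to $f|_Z$, would show that $(v_n)$ is essential. So, by Remark 2.1(i), there are $v=v_n$ and a finite $F\subseteq Z$ such that every point of $Z$ is $\preceq_v$-above a point of $F$. The preorders $\preceq_u$ with $v\sqsubseteq u$ induce a finite chain of preorders on $F$. By Remark 2.1(ii), some $x\in F$ is minimal in $F$ for all of them. If $v\sqsubseteq u$ and $y\prec_ux$ with $y\in Z$, then some $x'\in F$ satisfies $x'\preceq_uy\prec_ux$, which is impossible. This proves (2).

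Put $Z'=Z\cap S_v(x)$. By (2), all points of $Z'$ are $\approx_v$-equivalent to $x$. Let $y\in Z'$ and $z\prec_uy$. Then $z\in Z$. If $v\sqsubseteq u$, we get $z\prec_uy\approx_ux$, contrary to (2). Therefore $u\sqsubseteq v$, whence $z\preceq_vy$ and $z\in Z'$. Thus $Z'$ is stable, and so $Z'=Z$. This contradicts $v\in J$ and proves (b).

Clearly (b) implies (c). Assume (c). Since $\mathbb N_\infty$ maps continuously onto a two-point space, Theorem 2.1 shows that $\mathcal V$ is totally ordered. Suppose that $(v_n)$ is essential, with functionals $\mu_n$. Redefine $\mu_n$ to be $+\infty$ outside $\mathcal B_{v_n}$. This preserves the conditions of Definition 2.1 and gives $\mu_n(v_{n+1})=+\infty$. Equip
$$\mathcal Q=\{(a,(\mu_n(a)+c_n)_n):a\in\mathcal P,\ 0\le c_n<+\infty\}\subseteq\mathcal P\times\overline{\mathbb R}^{\mathbb N}$$
with the product preorder, and identify $\mathcal P$ with the elements for which all $c_n=0$. Every element of $\mathcal Q$ lies above an element of $\mathcal P$, so it is bounded below, and $\mathcal Q$ is an extension.

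Let $a=(0,\mathbf 1)$ and $b_n=(0,\mathbf 1-e_n)$, where $\mathbf 1=(1,1,\dots)$ and $e_n$ is the $n$th unit sequence. Then $b_n\le a$, and $a\le b_n+w$ holds exactly when $\mu_n(w)\ge1$. Hence $b_n\to a$ in the lower topology and (1) holds. This contradicts (c). □

Condition (a) therefore guarantees global solutions in $\mathcal P$ and all its subcones. Its necessity refers to extensions, and an individual subcone may be too small to contain a counterexample. We now give an exact criterion within the cones of set optimization.

Let $E$ be a real locally convex space preordered by a convex cone $K\ni0$. Let $\mathcal V$ be a base of absolutely convex $0$-neighborhoods, closed under sums and positive multiples. With $A\le B$ meaning $A\subseteq B-K$, the pair $(Conv(E),\mathcal V)$ is a full locally convex cone. The choice $K=\{0\}$ gives inclusion. Write $K^+$ for the set of continuous linear functionals that are non-negative on $K$, and put
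$$\Gamma_V=\{\mu\in K^+:\mu\text{ is bounded on }V\},\qquad H_\mu=\{x\in E:\mu(x)\le0\}.$$

**Lemma 2.3** *For $U,V\in\mathcal V$ and $\mu\in K^+\setminus\{0\}$ the following hold:*

(a) *$U\sqsubseteq V$ if and only if $\Gamma_V\subseteq\Gamma_U$.*

(b) *$H_\mu\prec_VE$ if $\mu\in\Gamma_V$, and $H_\mu\approx_VE$ otherwise.*

*Proof* For (a), if $U\subseteq\lambda V-K$, then each member of $\Gamma_V$ is bounded above on $U$, and hence bounded. Conversely, let $\Gamma_V\subseteq\Gamma_U$. The convex set $M=\{\nu\in K^+:\sup_V|\nu|\le1\}$ is complete for the norm $\sup_V|\cdot|$, and $s(\nu)=\sup_U|\nu|$ is finite and lower semicontinuous on it. By Baire's theorem, $s\le N$ on a closed ball of $M$ with some center $\nu_0$ and radius $2\varepsilon$, where $0<\varepsilon<1$. This ball contains $(1-\varepsilon)\nu_0+\varepsilon\nu$ for all $\nu\in M$. Hence $s\le2N/\varepsilon$ on $M$.

Take $\lambda>2N/\varepsilon$. If some $x\in U$ were outside the convex neighborhood $\lambda V-K$, separation would give $\nu\in M$ with $\nu(x)\ge\lambda$, a contradiction.

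For (b), note that $H_\mu\le E$. If $\mu\in\Gamma_V$, then $\mu$ is bounded above on $H_\mu+V-K$, so this set is not $E$. Otherwise $\mu(\rho V)=\mathbb R$, and $H_\mu+\rho V=E$ for all $\rho>0$. □

**Theorem 2.3** *Let $E$ be metrizable or a Baire space. Every compact problem with values in $(Conv(E),\mathcal V)$ has a global solution if and only if $\mathcal V$ is well-ordered.*

*Proof* Sufficiency follows from Theorem 2.2. If $U,V$ are incomparable, Lemma 2.3 gives $\mu\in\Gamma_U\setminus\Gamma_V$ and $\nu\in\Gamma_V\setminus\Gamma_U$. Then
$$H_\mu\prec_UE\approx_UH_\nu,\qquad H_\nu\prec_VE\approx_VH_\mu,\tag{3}$$
so a two-point problem has no global solution.

It remains to treat an ascending sequence $(V_n)$. Choose $\mu_n\in\Gamma_{V_n}\setminus\Gamma_{V_{n+1}}$. After passing to a subsequence, there are $x_n\to0$ in $E$ with
$$\mu_n(x_n)>0,\qquad \mu_k(x_n)\ge0\quad(k>n).\tag{4}$$
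Indeed, if some $x$ has $\mu_n(x)>0$ for infinitely many $n$, keep those indices and take $x_n=x/n$. Otherwise every vector is annihilated by all but finitely many $\mu_n$. Then $E$ is a countable union of closed hyperplanes, so it is not Baire and must be metrizable. We can now choose the subsequence and the vectors inductively with $\mu_n(x_n)>0$ and $\mu_k(x_n)=0$ for $k>n$, and shrink the vectors so that $x_n\to0$.

Normalize $\mu_k$ so that $|\mu_k|\le1$ on $V_1\cup\dots\cup V_k$. Put $\varepsilon_n=\mu_n(x_n)$ and
$$C_n=\{x:\mu_k(x)\le1\text{ for all }k\ge n\},\qquad B_n=\{x\in C_n:\mu_n(x)\le1-\varepsilon_n\}.$$
We claim that
$$C_{n+1}\approx_{V_{n+1}}C_{n+1}\cap\{\mu_n=c\}\quad\text{for every }c\in\mathbb R.\tag{5}$$
Given $a\in C_{n+1}$ and $\rho>0$, choose $0<\eta<\min\{1,\rho/2\}$ with $\eta a\in\frac\rho2V_{n+1}$. Since $\mu_n(\eta V_{n+1})=\mathbb R$, there is $z\in\eta V_{n+1}$ for which $b=(1-\eta)a+z$ satisfies $\mu_n(b)=c$. The normalization gives $b\in C_{n+1}$, and $a-b\in\rho V_{n+1}$. This proves (5).

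It follows that $C_n$ and $B_n$ are both $\approx_{V_{n+1}}$-equivalent to $C_{n+1}$. Hence $C_1\approx_{V_n}C_n$ and $B_n\approx_{V_{n+1}}C_1$ for all $n$. By (5), $\mu_n$ takes the value $1$ on $C_n$, whereas $\mu_n\le1-\varepsilon_n+\rho$ on $B_n+\rho V_n-K$. Thus $B_n\prec_{V_n}C_n\approx_{V_n}C_1$. Finally, (4) gives $C_1\subseteq B_n+x_n$, so $B_n\to C_1$ in the lower topology. Remark 2.1(iii) yields a compact problem without a global solution. □

## 3 Equivalent neighborhood systems

Two neighborhood systems $\mathcal V$ and $\mathcal W$ for the same preordered cone $\mathcal P$ are *equivalent* if the identity is uniformly continuous in both directions. That is, for each $v\in\mathcal V$ there is $w\in\mathcal W$ such that $a\le b+w$ implies $a\le b+v$ for $a,b\in\mathcal P$, and conversely. The systems may lie in different full cones. They define the same compact problems, and by scaling, each local preorder of either system contains a local preorder of the other. Their global solutions may nevertheless differ. In this section we examine how far a change of system can restore existence.

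A subset $\mathcal U\subseteq\mathcal V$ is a *base* if every $v\in\mathcal V$ is coarser than some member of $\mathcal U$.

**Proposition 3.1** *If the system of a locally convex cone has a totally ordered base, then there is an equivalent system for which every compact problem has a global solution.*

*Proof* Every chain has a well-ordered cofinal subset, so there is a totally ordered base without ascending sequences. Its finite positive linear combinations form an equivalent neighborhood system. Each combination is $\sqsubseteq$-equivalent to its coarsest term. The new system is therefore well-ordered, and Theorem 2.2 applies in the surrounding full cone. □

**Theorem 3.1** *For any preordered locally convex space $E$, the following are equivalent for $(Conv(E),\mathcal V)$:*

(a) *For some equivalent system, every compact problem has a global solution.*

(b) *For some equivalent system, every two-point problem has a global solution.*

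(c) *$\mathcal V$ has a totally ordered base.*

*Proof* By Proposition 3.1, we need only prove that (b) implies (c). Let $\mathcal W$ be a system as in (b), and put
$$\Delta_w=\{0\}\cup\{\mu\in K^+:H_\mu\prec_wE\}\qquad(w\in\mathcal W).$$
If two of these sets were incomparable under inclusion, the argument in (3) would contradict (b). So they form a chain. By equivalence and Lemma 2.3(b), each $\Delta_w$ lies in some $\Gamma_V$, and each $\Gamma_V$ lies in some $\Delta_w$.

Take a cofinal family $(\Delta_{w_\alpha})_{\alpha<\kappa}$ with the cardinal $\kappa$ as small as possible. Fewer than $\kappa$ members of the chain always have an upper bound in it. We can therefore choose $V_\alpha\in\mathcal V$ recursively so that
$$\Gamma_{V_\alpha}\supseteq\Delta_{w_\alpha}\cup\bigcup_{\beta<\alpha}\Gamma_{V_\beta}.$$
By Lemma 2.3(a), these neighborhoods form a totally ordered base. □

For $g,h\in\mathbb N^{\mathbb N}$, write $g\le^*h$ if $g(n)\le h(n)$ for all large $n$. The cardinals $\mathfrak b\le\mathfrak d$ are the least sizes of an unbounded and of a cofinal subset for $\le^*$, respectively. A cofinal chain exists exactly when $\mathfrak b=\mathfrak d$, and this equality is independent of ZFC [2]. The connection of these cardinals with bounded sets in metrizable spaces is known; see Saxon and Sánchez Ruiz [10]. We include the argument needed here.

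**Corollary 3.1** *Let $E$ be the strong dual of a non-normable metrizable locally convex space $F$, and order $Conv(E)$ by inclusion. There is an equivalent system for which every compact problem has a global solution if and only if $\mathfrak b=\mathfrak d$. In particular, for the space of tempered distributions this assertion is independent of ZFC.*

*Proof* We may take $\mathcal V$ to consist of all absolutely convex $0$-neighborhoods. By taking polars, Theorem 3.1(c) says that $F$ has a family $\mathcal B$ of bounded sets, totally ordered by absorption, such that every bounded set is absorbed by a member of $\mathcal B$. Choose defining seminorms $p_1\le p_2\le\cdots$ such that no $p_{n+1}$ is dominated by a multiple of $p_n$.

If $\mathfrak b=\mathfrak d$, let $h$ run through a cofinal chain. The sets $\{x:p_n(x)\le h(n)\text{ for all }n\}$ form such a family.

Conversely, let $\mathcal B$ be given, with cofinality $\kappa$. Choose $x_{n,k}$ with $p_n(x_{n,k})\le1$ and $p_{n+1}(x_{n,k})\ge k$. For every $h\in\mathbb N^{\mathbb N}$, the set $D_h=\{x_{n,nh(n)}:n\in\mathbb N\}$ is bounded. For $B\in\mathcal B$ choose $s_B\in\mathbb N^{\mathbb N}$ with $s_B(n)\ge\sup_Bp_{n+1}$. If $D_h\subseteq\lambda B$, then $nh(n)\le\lambda s_B(n)$ for all $n$, so $h\le^*s_B$. This shows that $\mathfrak d\le\kappa$. Fewer than $\kappa$ sets $D_h$ are absorbed by a single $B$, so also $\kappa\le\mathfrak b$. □

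We now let the system depend on the problem.

**Definition 3.1** A set $\mathcal U\subseteq\mathcal V$ is *countably dominated* if for every countable $C\subseteq\mathcal U$ there is $w\in\mathcal V$ with $w\sqsubseteq u$ for all $u\in C$.

**Theorem 3.2** *Let $(\mathcal P,\mathcal V)$ be a locally convex cone such that $\mathcal V$ is a countable union of countably dominated sets. Then each compact problem has a global solution for some equivalent system. If $\mathcal V$ itself is countably dominated, then each $\preceq$-minimal point of a compact problem is a global solution for some equivalent system.*

*Proof* Finite unions of countably dominated sets are countably dominated. Write $\mathcal V=\bigcup_n\mathcal V_n$ with increasing sets of this kind. By Remark 2.1(ii), there is a point $\hat x$ that is minimal for each of the preorders $\bigcap_{u\in\mathcal V_n}\preceq_u$. For the second assertion, take $\mathcal V_n=\mathcal V$ and let $\hat x$ be the given point. Put $b_0=f(\hat x)$.

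Fix $n$. For $u\in\mathcal V_n$ and $m\in\mathbb N$, the set
$$O_{u,m}=\{x:\varphi_{u,f(x)}(b_0)<1/m\}$$
is open, by continuity in the lower topology. It contains $\bigcap_{u'\in\mathcal V_n}S_{u'}(\hat x)$, by minimality of $\hat x$. Compactness gives a finite $\Phi(u,m)\subseteq\mathcal V_n$ with $\bigcap_{u'\in\Phi(u,m)}S_{u'}(\hat x)\subseteq O_{u,m}$.

Given $v\in\mathcal V$, choose $n$ with $v\in\mathcal V_n$. Take a countable $C\subseteq\mathcal V_n$ that contains $v$ and includes $\Phi(u,m)$ for all $u\in C$ and $m\in\mathbb N$. If $x\preceq_u\hat x$ for all $u\in C$, then $x$ belongs to all the sets $O_{u,m}$ with $u\in C$. Hence $\hat x\preceq_ux$ for all $u\in C$. Choose $w\in\mathcal V$ and $\lambda_u>0$ with $w\le\lambda_uu$ for $u\in C$, and define
$$D_v(a,b)=\sup_{u\in C}\lambda_u^{-1}\varphi_{u,b}(a).$$
Then
$$\lambda_v^{-1}\varphi_{v,b}(a)\le D_v(a,b)\le\varphi_{w,b}(a),\tag{6}$$
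$$D_v(f(x),b_0)=0\ \Longrightarrow\ D_v(b_0,f(x))=0.\tag{7}$$
Like the scalarizations, $D_v$ is positively homogeneous, satisfies the triangle inequality and vanishes when $a\le b$. Also $D_v(a+c,b+c)\le D_v(a,b)$, and $D_v(0,a)<+\infty$ by (6).

We realize these functions by neighborhoods, adapting the embedding into a full cone from [6, Chapter I, Section 5]. Let $\mathcal W$ consist of the functions $r:\mathcal V\to(0,+\infty]$ that are finite at only finitely many points. On $\mathcal P\times(\mathcal W\cup\{0\})$, let $(a,r)\le(b,s)$ mean that
$$D_v(a,b)+r(v)\le s(v)\quad\text{for all }v\in\mathcal V,$$
and, when $s=0$, also that $a\le b$. The listed properties make this a full locally convex cone with system $\{0\}\times\mathcal W$. It induces the original preorder on $\mathcal P\times\{0\}$.

For $a,b\in\mathcal P$ and $r\in\mathcal W$, the relation $a\le b+r$ says that $D_v(a,b)\le r(v)$ for all $v$. By (6), the new system is equivalent to $\mathcal V$. Moreover, $a\preceq_rb$ says that $D_v(a,b)=0$ whenever $r(v)$ is finite. By (7), $\hat x$ is a global solution for the new system. □

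**Corollary 3.2** *If $E$ is a subspace of a countable product of (DF)-spaces, then each compact problem in $Conv(E)$ has a global solution for some equivalent system. If $E$ is a (DF)-space, any $\preceq$-minimal point can be made a global solution in this way.*

*Proof* For any sequence of $0$-neighborhoods $V_k$ in a (DF)-space, there are $\lambda_k>0$ such that $\bigcap_k\lambda_kV_k$ is a $0$-neighborhood [8, Section 8.3]. This gives the second assertion by Theorem 3.2. The same property passes to finite products. For the first assertion, let $\mathcal V_n$ consist of the members of $\mathcal V$ that contain the trace on $E$ of a product neighborhood restricting only the first $n$ coordinates. These sets are countably dominated and cover $\mathcal V$. □

Corollary 3.2 applies to all metrizable locally convex spaces and to the distribution spaces $\mathcal D'(\Omega)$. It also applies, without any set-theoretic assumption, to the strong duals in Corollary 3.1.

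The hypothesis of Theorem 3.2 cannot be omitted. Let $C_k(T)$ be the space of real continuous functions on $T$, ordered pointwise. Its neighborhoods are $\varepsilon v_L$, where $L\subseteq T$ is compact and $v_L$ equals $1$ on $L$ and $+\infty$ elsewhere. The corresponding local preorder is the pointwise order on $L$.

**Theorem 3.3** *For a metrizable space $T$ the following are equivalent:*

(a) *$T$ is locally compact and $\sigma$-compact.*

(b) *For some equivalent system on $C_k(T)$, every compact problem has a global solution.*

(c) *Each compact problem in $C_k(T)$ has a global solution for some equivalent system.*

*Proof* Under (a), there is an increasing sequence of compact sets whose interiors cover $T$. It gives a totally ordered base, so (b) follows from Proposition 3.1. Clearly (b) implies (c).

Suppose that $x$ is a global solution for an equivalent system. For a compact $L$, choose a local preorder of that system contained in $\preceq_{v_L}$, and then a compact $L'\supseteq L$ such that $\preceq_{v_{L'}}$ is contained in the chosen preorder. We obtain
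$$f(y)\le f(x)\text{ on }L'\ \Longrightarrow\ f(y)=f(x)\text{ on }L.\tag{8}$$
If (a) fails, we construct a problem in which every $x$ has a set $L$ for which (8) fails for all compact $L'\supseteq L$.

First suppose that $t_0$ has no compact neighborhood, and fix a compatible metric $d$. For each $j$, the closed ball of radius $1/j$ about $t_0$ contains a sequence $(t_{j,k})_k$ with no cluster point in $T$. Put
$$g_{j,k}(t)=\max\{0,1-k\,d(t,t_{j,k})\},\qquad g_{j,\infty}=0.$$
For fixed $j$, the functions $g_{j,k}$ vanish on any given compact set for all large $k$. With $1/\infty=0$, the uniformly convergent series
$$f(x)=\sum_{j=1}^\infty2^{-j}\Big(g_{j,x_j}-\frac1{x_j}g_{1,j}\Big)$$
therefore defines a continuous map from $X=(\mathbb N_\infty)^{\mathbb N}$ into $C_k(T)$.

If $x_j=\infty$ for some $j$, take $L=\{t_{1,j}\}$. Given $L'\supseteq L$, choose $k\in\mathbb N$ with $g_{j,k}=0$ on $L'$, and obtain $y$ by replacing $x_j$ with $k$. On $L'$ we have $f(y)-f(x)=-2^{-j}g_{1,j}/k$, contradicting (8).

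If all $x_j$ are finite, take the compact set $L=\{t_0\}\cup\{t_{j,x_j}:j\in\mathbb N\}$. Given $L'\supseteq L$, choose $j$ with $g_{1,j}=0$ on $L'$, and obtain $y$ by replacing $x_j$ with $\infty$. On $L'$ we have $f(y)-f(x)=-2^{-j}g_{j,x_j}$, which again contradicts (8).

Finally, suppose that $T$ is locally compact and not $\sigma$-compact. A locally compact paracompact space is a topological sum of $\sigma$-compact spaces [3, Section 5.1]. So $T$ is a sum of non-empty spaces $T_i$, with $i$ in an uncountable set $I$. On the compact set
$$X=\Big\{x\in[0,1]^I:\sum_{i\in F}x_i\le\sqrt{|F|}\text{ for all finite }F\subseteq I\Big\},$$
let $f(x)$ equal $-x_i$ on $T_i$. This map is continuous, since a compact subset of $T$ meets only finitely many summands.

Each $x\in X$ has at most $m^2$ coordinates that are at least $1/m$, so $x_i=0$ for some $i$. Let $L$ consist of one point of $T_i$. Given $L'\supseteq L$, let $F$ index the summands that meet $L'$. Put $y=x$ on $F\setminus\{i\}$, $y=0$ outside $F$, and $y_i=\sqrt{|F|}-\sqrt{|F|-1}$. Concavity of the square root gives $y\in X$. Now $f(y)\le f(x)$ on $L'$, with strict inequality on $L$, contrary to (8). □
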